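# Pure dynamic programming needs $(n!)^{1-o(1)}$ steps for the metric probabilistic traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Held–Karp recursion solves the traveling salesman problem in $O(n^22^n)$ steps, but its natural extension to the probabilistic problem (PTSP) is incorrect. We show that no other recursion can take its place. For every common coverage probability $0<p<1$, and in the limit $p\to0$, a pure dynamic program (a fixed recursion of sums, nonnegative multiples and minima) that solves all metric instances needs $(n!)^{1-o(1)}$ steps. For any exchangeable law of presence, $2^{O(n)}$ such steps suffice if and only if $O(n/\log n)$ nodes at most can be absent, outcomes with fewer than four present nodes being ignored. These results are unconditional. For unrestricted algorithms, we give a polynomial reduction from 3-coloring of $N$-vertex graphs of maximum degree four to the metric PTSP on only $O(N/\log N)$ nodes. Under the Exponential Time Hypothesis this excludes time $2^{o(n\log n)}$ for every fixed rational $p\in(0,1)$ and for $p\to0$. The lower bounds concern general metrics and do not cover the plane.

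**Keywords:** Probabilistic traveling salesman problem; Dynamic programming; Computational complexity; Exact algorithms

## 1. Introduction

In the PTSP, introduced by Jaillet [8], a tour $\tau$ through $n$ nodes is fixed before a random set $S$ of present nodes is revealed. The absent nodes are skipped, which leaves a tour of length $L_\tau(S)$. The objective is to minimize

$$E[L_\tau]=\sum_S\Pr(S)\,L_\tau(S).\tag{1}$$

Bertsimas and Howell [1] list among the surprising features of this problem that the dynamic program of Held and Karp [7] does not carry over to it. Their explanation is that the PTSP has no evident decomposition into stages. This leaves open whether a better choice of states would work. If none does, one would also like to know how much uncertainty dynamic programming can tolerate. We answer both questions.

Distances are symmetric throughout. The law of $S$ is *exchangeable*, meaning that $\Pr(S)$ depends only on $|S|$, as in [9]. Outcomes with $|S|\le3$ cost the same for every tour, so we assume $\Pr(|S|\ge4)>0$ and put

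$$a=n-\min\{k\ge4:\Pr(|S|=k)>0\}.$$

Thus $a$ is the largest number of absences that matters. Two laws with $a=n-4$ are of particular interest:

- Under the *independent law*, each node is present independently with probability $p\in(0,1)$.
- Under the *four-node law*, $S$ is a uniformly random set of four nodes. This turns out to be the limiting problem for $p\to0$ derived in [1].

Section 2 recalls earlier work. In Section 3 we show how distances can force nodes into prescribed positions of the tour. In Section 4 we prove that, for the two laws above, pure dynamic programming on general metrics needs at least $n!/(C_0\log n)^{2n}$ comparisons, where $C_0$ is an absolute constant (Theorem 7). For a general exchangeable law, it achieves $2^{O(n)}$ steps exactly when $a=O(n/\log n)$ (Theorem 8). In Section 5 we encode 3-coloring on $\Theta(n\log n)$ vertices in an $n$-node PTSP (Theorem 9), and derive conditional bounds for unrestricted algorithms. Section 6 discusses what remains open.

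Logarithms are to base 2, and $n$ is assumed large. Exponential running times omit a factor polynomial in the input length.

## 2. Review of previous results

### The expected length

Let $q=1-p$ and $\tau=(v_1,\dots,v_n)$, with indices taken modulo $n$.

**Result 1** ([8]; [1, Sections 2 and 3.2]). Under the independent law,

$$E[L_\tau]=p^2\sum_{r=1}^{n-1}q^{r-1}\sum_i d(v_i,v_{i+r}).\tag{2}$$

For fixed distances and all sufficiently small $p$, an optimal tour minimizes $\sum_r\binom{r-1}{2}\sum_i d(v_i,v_{i+r})$.

### Algorithms

The PTSP is NP-hard, since it contains the TSP; see [2] for the complexity of a priori problems. The failure of the Held–Karp recursion is noted in [1,6,8]. Laporte, Louveaux and Mercure [14] give an exact branch-and-cut method. For independent presence and metric distances, constant-factor approximations are known [3,16]. We know of no earlier superexponential lower bound for the PTSP.

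### Lower bounds for dynamic programming

Recursions made of sums and minima are called pure dynamic programs, or tropical circuits; see Jukna [11]. Jerrum and Snir [10] showed that the Held–Karp recursion is essentially optimal in this model. Kluk and Nederlof [13] give bounds for the TSP in terms of pathwidth.

Our Proposition 5 adapts the gate elimination argument of Schnorr [15]. The use of pairwise adjacent vertices of a polytope as a source of lower bounds goes back to Bondarenko [4]. The new ingredient in Section 4 is a family of $(n!)^{1-o(1)}$ pairwise adjacent tours.

### Conditional lower bounds

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $2^{\delta N}$.

**Result 2** ([5], Lemma 1 of the arXiv version). Under ETH there is $\delta>0$ such that 3-coloring of $N$-vertex graphs of maximum degree four cannot be solved in time $2^{\delta N}$.

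ETH excludes time $2^{o(n\log n)}$ for quadratic assignment [5], ordering constraints of arity four [12], and channel assignment [17]. These are the closest precedents for Section 5. From [5,12] we borrow the idea of grouping logarithmically many coloring decisions into one, and fixed auxiliary elements are also used in [12].

The PTSP is a quadratic assignment problem, but the bound of [5] needs control of both matrices. Here one of them is a circulant dictated by the law of $S$.

## 3. Combinatorial and functional properties of the expected length

### 3.1. The weight of a pair of positions

We regard a tour as a bijection $\tau$ from the nodes to the *positions* $\mathbb Z_n$, up to rotation and reflection. Let $P(i,j)$ be the probability, conditional on $|S|\ge4$, that $i$ given nodes are present and $j$ other given nodes are absent. Define

$$w(r)=P(2,r-1)+P(2,n-r-1),\qquad 1\le r\le n-1.$$

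This is the conditional probability that two nodes $r$ positions apart are visited consecutively. It is an even function on $\mathbb Z_n\setminus\{0\}$ with values in $[0,1]$. We have

$$E[L_\tau]=c(d)+\Pr(|S|\ge4)\,F_d(\tau),\qquad F_d(\tau)=\sum_{\{u,v\}}d(u,v)\,w(\tau(u)-\tau(v)),\tag{3}$$

where $c(d)$ is linear in $d$ and independent of $\tau$.

For the four-node law, $w(r)=\big[\binom{n-r-1}{2}+\binom{r-1}{2}\big]/\binom n4$. Hence $F_d$ is proportional to the limiting objective in Result 1.

We use $F_D$ for arbitrary real symmetric matrices $D$. Adding a constant to all entries changes $F_D$ by the same amount on every tour. Every such matrix is therefore equivalent to a metric.

Two relations will be needed:

$$P(i,j)-P(i,j+1)=P(i+1,j),\qquad P(i+k,j+l)\le P(i,j)\Big/\binom{k+l}{k}.\tag{4}$$

The first is immediate. For the second, take $k+l$ further nodes. The $\binom{k+l}{k}$ choices of exactly $k$ present nodes among them give disjoint events of equal probability.

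Write $\nabla f(r)=f(r)-f(r+1)$. Given a positive integer $\ell\le\min(a,n/4)$, put

$$\eta=P(4,\ell).$$

This is positive because $\ell\le a$.

**Lemma 1.** *If $r\ge1$, $j\ge0$ and $2r+j\le n$, then*

$$0\le\nabla^jw(r)\le2P(j+2,r-1).\tag{5}$$

*For $1\le r\le\ell$,*

$$\nabla w(r)\ge\nabla^2w(r)\ge P(4,r-1)\ge\eta.\tag{6}$$

*Also, $w(1)-w(r)\ge\nabla w(1)>0$ for $2\le r\le n-2$.*

**Proof.** Induction on $j$, using (4), gives

$$\nabla^jw(r)=P(j+2,r-1)+(-1)^jP(j+2,n-r-j-1).$$

When $2r+j\le n$, the second probability is at most the first. This proves (5). Taking $j=2$ and using $\nabla w(r+1)\ge0$ gives (6), and likewise $\nabla w(1)\ge P(4,0)>0$. Finally, $w$ is even, and it is nonincreasing up to $n/2$ by (5). □

For positions $1\le s<s'<t<t'\le n-1$, telescoping gives

$$w(t'-s)+w(t-s')-w(t-s)-w(t'-s')=\sum_{i=0}^{s'-s-1}\ \sum_{j=0}^{t'-t-1}\nabla^2w(t-s'+i+j).\tag{7}$$

This quantity is at least $\eta$ when $t'\le\ell$.

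### 3.2. Markers and potentials

Let $\emptyset\ne\mathcal T'\subseteq\mathcal T$ be sets of tours. A matrix $D$ *selects* $\mathcal T'$ from $\mathcal T$ with gap $\gamma>0$ if $F_D$ is constant on $\mathcal T'$ and is larger by at least $\gamma$ on the rest of $\mathcal T$. Let $\|D\|$ be the largest absolute value of an entry.

**Lemma 2.** *Suppose $D$ selects $\mathcal T'$ from $\mathcal T$ with gap $\gamma$, and $D'$ selects $\mathcal T''$ from $\mathcal T'$ with gap $\gamma'$. If $B=(n^2\|D'\|+\gamma')/\gamma$, then $BD+D'$ selects $\mathcal T''$ from $\mathcal T$ with gap $\gamma'$.*

**Proof.** Two values of $F_{D'}$ differ by at most $n^2\|D'\|$. □

Conditions can therefore be imposed one after another. Nodes whose positions have been prescribed are called *markers*, and the other positions are *free*. A *potential* is a function on the free positions of the form

$$\varphi(t)=c+\sum_y c_y\,w(t-y),$$

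where $y$ runs over the marker positions. If $u$ is not a marker, then $\varphi(\tau(u))$ equals $F_D(\tau)$ up to a constant: take $c_y$ as the entry between $u$ and the marker at $y$.

The first markers are obtained as follows. Give weight $-1$ to the edges of a path on at least two nodes. By Lemma 1 this selects, with gap $\nabla w(1)$, the tours containing that path. After a rotation and possibly a reflection, the path occupies any prescribed arc of positions, in a prescribed direction.

**Lemma 3.** *Let $T$ be a set of multiples of 3 in $[3,\ell-2]$, and assign distinct nodes to all positions outside $T$.*

*(a) Some matrix selects, from all tours, those that respect this assignment. Its entries and the reciprocal of its gap are at most $(n/\eta)^{O(1)}$ in absolute value.*

*(b) With these markers, every function $\varphi$ on $T$ is a potential, with $|c_y|\le\max|\varphi|/\eta$.*

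**Proof.** (a) Use a path to place the markers at $\ell+1,\dots,n$. Put $s(t)=\nabla w(t)+\eta/2$. By (6), for $1\le t,t_0\le\ell$,

$$w(t)\ge w(t_0)-s(t_0)(t-t_0)+\tfrac12\eta|t-t_0|.$$

The markers at $n\equiv0$ and $\ell+1$ provide the potential

$$\varphi(t)=s(\ell+1-t_0)\,w(t)+s(t_0)\,w(\ell+1-t).$$

Apply the preceding inequality to both summands. The linear terms cancel, leaving $\varphi(t)\ge\varphi(t_0)+\eta^2|t-t_0|$. Sum these potentials over the nodes still to be placed and apply Lemma 2.

(b) For $t\in T$, the positions $t\pm1$ and $t\pm2$ hold markers. Hence

$$\varphi_t(x)=w(x-t-1)+w(x-t+1)-w(x-t-2)-w(x-t+2)$$

is a potential. We have $\varphi_t(t)=2\nabla w(1)$. For $|x-t|=3j>0$,

$$\varphi_t(x)=\nabla w(3j+1)-\nabla w(3j-2)\le0.$$

On each side of $t$, the absolute values sum to at most $\nabla w(1)-\eta$, by telescoping. The symmetric matrix $(\varphi_t(x))_{t,x\in T}$ is thus diagonally dominant with margin $2\eta$. Consequently $\varphi=\sum_t\lambda_t\varphi_t$ for some coefficients with $|\lambda_t|\le\max|\varphi|/(2\eta)$. Each marker occurs in at most two of the $\varphi_t$. □

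### 3.3. The independent and four-node laws

For these laws far fewer markers suffice. Under the independent law put

$$\psi(x)=\frac{q^x+q^{-x}-2}{q+q^{-1}-2}.$$

Under the four-node law put $q=1$ and $\psi(x)=x^2$. In both cases $\psi$ is even and strictly convex, $\psi(0)=0$, and

$$\psi(x+1)+\psi(x-1)-(q+q^{-1})\psi(x)=2.\tag{8}$$

Moreover,

$$w(r)=c_1\psi(r-n/2)+c_2\quad\text{with }c_1>0.$$

For the four-node law this follows from the formula after (3). For the independent law it follows from (2), since outcomes with $|S|\le3$ give every pair the same weight. In particular, (7) is always positive for these laws.

Suppose that positions $n-1$ and $0$ hold markers, and that every maximal run of markers has length at least two. Call the maximal runs of free positions *cells*.

**Lemma 4.** *For either law, let $f$ have the form $\psi(t-t_0)$ on each cell, where $t_0$ may depend on the cell. Then $f$ is a potential.*

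**Proof.** Extend $f$ to the two markers bordering each cell by that cell's formula, and to the other markers arbitrarily. No marker receives two values.

On $\mathbb Z_n$ define $\mathcal Lf(t)=f(t+1)+f(t-1)-(q+q^{-1})f(t)$. By (8), $\mathcal Lf=2$ at every free position.

Let $G(t)=\psi(t-n/2)$ for $0\le t\le n-1$. Then $\mathcal LG=2-\gamma\mathbf 1_{\{0\}}$, where $\gamma=\psi(n/2+1)-\psi(n/2-1)>0$. Put $c_y=(2-\mathcal Lf(y))/\gamma$ at each marker position. The operator $\mathcal L$ maps $f-\sum_yc_yG(\cdot-y)$ to a constant.

The Fourier multiplier of $\mathcal L$ is $2\cos\theta-q-q^{-1}$, which vanishes at no nonzero frequency. Hence $f-\sum_yc_yG(\cdot-y)$ is itself constant. Since $G=(w-c_2)/c_1$ away from $0$, the lemma follows. □

We will use two consequences.

1. Starting from two markers at $n-1$ and $0$, the potentials $\psi(t-t_0)$ place further markers wherever we wish.
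2. Given one free position, or two in different cells, some potential is minimized exactly there. Take those positions as $t_0$ in their cells, and $t_0=0$ in all other cells.

## 4. Dynamic programming

### 4.1. Adjacent tours

A *pure dynamic program* is a finite sequence of steps, each of which computes one of the following:

- an affine function of the distances, with arbitrary real coefficients;
- the sum of two earlier values, or a nonnegative constant multiple of one;
- the minimum of two earlier values, which we call a *comparison*.

The sequence may depend in any way on $n$ and on the law, but not on the distances. It *solves the PTSP* if its last value is $\mathrm{OPT}(d)=\min_\tau E[L_\tau]$ throughout

$$U=\{d:1<d(u,v)<2\text{ for all }u\ne v\}.$$

All members of $U$ are metrics. The model allows any state space, and it allows expectations over states.

Call two distinct tours *adjacent* if some matrix selects exactly these two from all tours.

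**Proposition 5.** *If $\mathcal K$ is a set of pairwise adjacent tours, every pure dynamic program that solves the PTSP has at least $|\mathcal K|-1$ comparisons.*

**Proof.** Assume $|\mathcal K|\ge2$ and write $f_\tau(d)=E[L_\tau]$. These linear functions are distinct, because the largest coefficients of $F_d(\tau)$ identify the edges of $\tau$.

For distinct $\tau,\sigma\in\mathcal K$, scaling and shifting a selecting matrix gives a point $d_{\tau\sigma}\in U$ at which exactly these two tours are optimal. Near that point, $\mathrm{OPT}=\min(f_\tau,f_\sigma)$.

A *policy* replaces each comparison by one of its two arguments, which makes the output affine. Let $\Pi$ be the finite set of affine functions so obtained. The operations on earlier values are monotone, so the output of the program is the minimum of $\Pi$. For each $\tau\in\mathcal K$, this minimum equals $f_\tau$ on a nonempty open set. Therefore

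$$f_\tau\in\Pi\ \text{ for all }\tau\in\mathcal K,\qquad f\ge\mathrm{OPT}\text{ on }U\ \text{ for all }f\in\Pi.\tag{9}$$

We show that (9) alone implies the bound, by induction on the number of comparisons. With no comparisons, $|\Pi|=1$.

Otherwise, the first comparison has affine arguments $\alpha_1,\alpha_2$. Let $\Pi_i$ come from the policies that choose $\alpha_i$, so that $\Pi=\Pi_1\cup\Pi_2$. Each $\Pi_i$ belongs to a program with one comparison fewer. It suffices to show that one of them misses at most one $f_\tau$ with $\tau\in\mathcal K$.

Suppose that $f_\tau\notin\Pi_2$ and $f_\sigma\notin\Pi_1$, with $\tau,\sigma\in\mathcal K$. Then $\tau\ne\sigma$, and $\beta=\alpha_2-\alpha_1$ is not identically zero. Switching a policy from $\alpha_1$ to $\alpha_2$ adds a nonnegative multiple of $\beta$ to its output. Hence

$$f_\tau+\lambda\beta\in\Pi,\qquad f_\sigma-\mu\beta\in\Pi$$

for some $\lambda,\mu>0$.

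On the hyperplane $f_\tau=f_\sigma$ near $d_{\tau\sigma}$, (9) now gives both $\beta\ge0$ and $\beta\le0$. So this hyperplane is the zero set of $\beta$. If another $\sigma'\in\mathcal K$ had $f_{\sigma'}\notin\Pi_1$, the hyperplane $f_\tau=f_{\sigma'}$ would also be the zero set of $\beta$. Then $\sigma'$ would be optimal at $d_{\tau\sigma}$, a contradiction. □

The next lemma produces adjacent tours. Suppose that markers have been placed by a selecting matrix, that each free position is the unique minimizer of some potential, and that (7) is positive for free positions. Divide the free positions into *blocks* lying in disjoint intervals.

**Lemma 6.** *Let $\tau$ and $\sigma$ respect the markers. Suppose that, for every other node $u$, the set $\{\tau(u),\sigma(u)\}$ lies in one block and is the set of minimizers of a potential. If $\tau$ and $\sigma$ differ in at least two blocks, they are adjacent.*

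**Proof.** The sum of these potentials selects the tours that put each $u$ at $\tau(u)$ or $\sigma(u)$. On each nontrivial cycle $A$ of the permutation $\tau^{-1}\sigma$, such a tour agrees entirely with $\tau$ or entirely with $\sigma$. Record the choice by $z_A=1$ or $z_A=-1$. Each cycle occupies positions in a single block.

On these tours, consider the vector space of functions $F_D+\text{constant}$. It contains each $z_A$, since some potential distinguishes the two positions of a node of $A$. If $u\in A$ and $v\in B$ lie in different blocks, the weight between their positions has the form

$$c+c'z_A+c''z_B+Jz_Az_B,$$

where $4|J|$ is the quantity (7). Thus $J\ne0$, and the space contains $z_Az_B$.

Now minimize $-\sum z_Az_B$, the sum being over pairs of cycles in different blocks. These pairs form a connected graph on the cycles, because at least two blocks occur. The minimum is attained exactly when all signs agree, that is, at $\tau$ and $\sigma$. Lemma 2 completes the proof. □

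### 4.2. The independent and four-node laws

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. For the independent law with any $p\in(0,1)$, possibly depending on $n$, and for the four-node law, every pure dynamic program that solves the PTSP has at least*

$$\frac{n!}{(C_0\log n)^{2n}}=(n!)^{1-o(1)}$$

*comparisons.*

**Proof.** Put $M=\lceil\log n\rceil$ and $c=\lfloor n/(M(M+2))\rfloor$. Starting at position 1, lay out $Mc$ cells of $M$ positions, each followed by two markers. Fill any remaining positions with markers. Group the cells into $M$ blocks of $c$ consecutive cells.

Let $\Gamma$ be the group of permutations of a block that preserve the offset of each position within its cell. Then $|\Gamma|=(c!)^M$. Fix a tour respecting the markers. Apply elements $\gamma_1,\dots,\gamma_M\in\Gamma$ to its $M$ blocks, subject to

$$\gamma_1\gamma_2\cdots\gamma_M=\mathrm{id}.$$

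This gives $(c!)^{M(M-1)}$ tours, any two of which differ in at least two blocks. The positions of a node in two such tours are equal or lie in different cells of one block. By Lemmas 4 and 6, the tours are pairwise adjacent.

The logarithm of their number is at least

$$M(M-1)\,c\log(c/e)=n\log n-2n\log\log n-O(n).$$

Proposition 5 gives the result. □

Enumerating all tours is itself a pure dynamic program, with $(n-1)!/2-1$ comparisons. The exponent in Theorem 7 is therefore best possible. At $p=1$, in contrast, $O(n^22^n)$ steps suffice.

### 4.3. General exchangeable laws

**Theorem 8.** *For every exchangeable law, some pure dynamic program solves the PTSP in $2^nn^{2a+O(1)}$ steps. If $\ell=\min(a,\lfloor n/4\rfloor)\ge8$, every such program has at least $\lfloor(\ell-2)/6\rfloor!-1$ comparisons. Consequently, a sequence of exchangeable laws admits programs with $2^{O(n)}$ steps if and only if $a=O(n/\log n)$.*

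**Proof.** Consider any objective of the form

$$\sum_{r=1}^R\lambda_r\sum_id(v_i,v_{i+r}).\tag{10}$$

If $2R\ge n$, enumerate the tours. Otherwise build the tour one node at a time. The state consists of the set of nodes used, the first $R$ nodes in order, and the last $R$ nodes in order. It determines the cost of appending a node and the cost of closing the tour. Thus (10) can be minimized in $2^nn^{2R+O(1)}$ steps.

Since $P(2,j)=0$ for $j>a$, the function $F_d$ has the form (10) with $R=a+1$. This proves the upper bound.

For the lower bound, let $c=\lfloor(\ell-2)/6\rfloor$ and apply Lemma 3 with $T=\{3,6,\dots,6c\}$. Split $T$ into two blocks of size $c$. Applying the same permutation to both blocks of a fixed tour gives $c!$ tours. They are pairwise adjacent by Lemmas 3 and 6, so Proposition 5 applies.

Finally, if $a\log n/n$ is unbounded, then so is $\log(c!)/n$. □

## 5. Worst-case analysis for unrestricted algorithms

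**Theorem 9.** *There is an absolute constant $C_1$ with the following property. Let $G$ be a graph of maximum degree four on $N$ vertices, with $N$ large. Let an exchangeable law on $n$ nodes be given by rational probabilities for $|S|$, and suppose that*

$$\ell=\lceil C_1N/\log N\rceil\le\min(a,n/4).$$

*In polynomial time one can compute a number $\theta$ and integer distances in an interval $[\Lambda,2\Lambda]$, with $1\le\Lambda\le(n/\eta)^{C_1}$ and $\eta=P(4,\ell)$, such that*

$$\min_\tau F_d(\tau)\le\theta\ \text{ if $G$ is 3-colorable},\qquad\min_\tau F_d(\tau)\ge\theta+1\ \text{ otherwise}.$$

The proof occupies Sections 5.1–5.3. Its main difficulty is that a distance $d(u,v)$ contributes wherever $u$ and $v$ are placed, whereas we want to penalize one particular placement. We will cancel the unwanted contributions by taking a high-order difference of $w$ over copies of a node.

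### 5.1. Packets and classes

Choose a prime $Q$ with $N^{1/40}\le Q\le2N^{1/40}$, and put

$$g=Q^2,\qquad b=Q(Q-1)/2,\qquad k=\lfloor\log_9Q\rfloor.$$

Color $G$ greedily with five colors. Split the color classes into $K\le N^{1/3}+5$ *groups*, each of size at most $\lceil N^{2/3}\rceil$. For each pair of groups, divide the edges between them into *packets* of $k$ edges, with at most one smaller packet. The number of packets touching a group is at most

$$H=\big\lceil4\lceil N^{2/3}\rceil/k\big\rceil+K=\Theta(N^{2/3}/\log N).$$

Represent the groups by $K$ consecutively numbered *stations*, each with $H$ numbered *seats*. Seats are ordered by station and then by number. Give every packet its own seat in each of its two stations, and call these its first and second seats.

Two distinct packets are *linked* if they share a vertex. They are *near* if a station of one and a station of the other differ by at most $g$. Linked packets are near. Each packet is linked to at most $6k$ packets and is near at most $A=2(2g+1)H$ packets.

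A partition of the packets into *classes* is *sparse* if any linked packets $x,y$ lie in different classes $C,C'$, and $(x,y)$ is the only near pair in $C\times C'$. A class is *monotone* if listing it by increasing first seat makes the second seats increase throughout or decrease throughout.

**Lemma 10.** *A sparse partition into monotone classes of size $b$ and at most $N^{0.9}$ singletons can be found in polynomial time.*

**Proof.** The partition into singletons is sparse, and splitting a class preserves sparseness. While more than $N^{0.9}$ singletons remain, we grow one of them into a class $C$ of size $b^2$ by adding other singletons.

Adding $z$ to $C$ can destroy sparseness in only two ways. The first is that $z$ is linked to a member of $C$. The second is that there are $x\in C$ and members $y,y'$ of one other class such that both $(x,y)$ and $(z,y')$ are near, and one of these pairs is linked.

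The other classes have size at most $b$, so the number of excluded $z$ is at most

$$6kb^2+12kb^3A=O(N^{13/15})=o(N^{0.9}).$$

Hence $C$ can be grown to size $b^2$. By the Erdős–Szekeres theorem, a sequence of $b^2$ distinct numbers has a monotone subsequence of length $b$. Keep a corresponding monotone class, return the rest of $C$ to singletons, and repeat. □

Append *empty packets* to each class until it has $Q^2$ members. The total number of packets is then

$$W\le3KH+Q^2N^{0.9}=O(N/\log N).$$

Each class receives its own set of *tokens*, indexed by $\mathbb Z_Q^2$. Give the nonempty packets $x$ of the class slopes $s_x\in\mathbb Z_Q$, using each slope at most $(Q-1)/2$ times.

A nonempty packet is a bipartite graph with at most $2k$ vertices, so it has between 1 and $Q$ proper 3-colorings. Number them by $\mathbb Z_Q$, with repetitions. When the token $(e_1,e_2)$ is placed on $x$, it stands for coloring number $e_2-s_xe_1$.

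**Lemma 11.** *Every choice of proper colorings for the nonempty packets of a class is realized by a bijection from its tokens to its packets.*

**Proof.** The tokens that give $x$ its chosen coloring include a line of slope $s_x$ in $\mathbb Z_Q^2$. A set of packets with $j\le Q$ distinct slopes has at most $j(Q-1)/2$ members. Their lines cover at least $jQ-\binom j2\ge j(Q+1)/2$ tokens. Hall's theorem gives distinct tokens to the nonempty packets. The remaining tokens go to the empty packets. □

### 5.2. Placing the packets on the tour

For $i=1,2$, every packet will have an $i$th *comb seat* and an $i$th *probe seat*. For a nonempty packet, both are its $i$th seat.

For the empty packets, add four districts of $\lceil2W/H\rceil$ stations: a comb district and a probe district on each side of the original stations. Separate the districts from one another, and from the original stations, by $g$ vacant stations.

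If the $i$th seats of a class increase, give its empty packets unused $i$th comb and probe seats, in increasing order, in the two districts on the right. If they decrease, use decreasing order in the districts on the left. Singletons count as increasing. All four seat sequences of each class are now monotone.

Sparseness and the separation of the districts give the following property.

> (∗) Let $x\in C$ and $y\in C'$ be linked. For every other pair $(x',y')\in C\times C'$, each comb seat of $x'$ is more than $g$ stations away from each probe seat of $y'$.

Put $m=100$ and $h=12H$. Renumber all stations $0,1,\dots$ from the left, and let $o_t=3W+t(m+1)h$. Assign positions as follows.

- The packets receive the *master* positions $3,6,\dots,3W$, increasing along each class.
- A comb seat with number $i$ in station $t$ gives the $m+1$ *teeth* $o_t+3i+jh$, for $0\le j\le m$.
- A probe seat with number $i$ in station $t$ gives the *probe* position $o_t+9H+3i$.

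These positions are distinct multiples of 3. The total number of seats is $O(N/\log N)$, so for a suitable $C_1$ the positions form a set $T\subseteq[3,\ell-2]$.

Each packet has one position in each of $2m+5$ *roles*: its master, the teeth of its two combs, and its two probes. In every role, the positions are monotone along each class.

For a comb with first tooth $z$ and a probe at $y$, define

$$\Phi(z,y)=-\sum_{j=0}^m(-1)^j\binom mj\,w(z+jh-y).$$

Put $\kappa=P(4,h)$, so that $\eta\le\kappa\le1$.

**Lemma 12.** *If the comb and the probe are in the same station, then $\Phi(z,y)\ge\kappa$. If their stations differ by more than $g$, then $|\Phi(z,y)|\le\kappa/(4N^2)$.*

**Proof.** Write $\nabla_hf(r)=f(r)-f(r+h)$. Then $\nabla_h^jw(r)$ is a sum of $h^j$ terms $\nabla^jw(r')$ with $r\le r'\le r+j(h-1)$. By (5), whenever $r\ge1$ and $r+jh\le\ell$,

$$0\le\nabla_h^jw(r)\le2h^jP(j+2,r-1).\tag{11}$$

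In the same station, $s=y-z$ satisfies $h/2<s<h$. Put $r=h-s$, so that $1\le r<s$. Apply the identity

$$-(1-X)^m=-1+X\sum_{j=0}^{m-1}(1-X)^j,$$

with $X$ the shift by $h$. Since $w$ is even, we obtain

$$\Phi(z,y)=-w(s)+\sum_{j=0}^{m-1}\nabla_h^jw(r)\ge w(r)-w(s)+\nabla_hw(r)\ge\nabla w(r)\ge\kappa,$$

by (11) and (6).

If the stations differ by more than $g$, all teeth lie on one side of the probe. The nearest is at a distance $r>gh+h$. By (11) and (4),

$$|\Phi(z,y)|=\nabla_h^mw(r)\le2h^mP(m+2,h+gh)\le\frac{2h^m\kappa}{\binom{gh+m-2}{m-2}}\le\frac{2(m-2)!\,h^2\kappa}{g^{m-2}}.$$

Since $h\le N$ and $g^{m-2}\ge N^{4.9}$, the claim holds for large $N$. □

### 5.3. The distances

**Proof of Theorem 9.** Create a node $(C,\rho,e)$ for each class $C$, role $\rho$ and token $e$. There are $|T|$ such nodes. The other $n-|T|$ nodes are markers for the positions outside $T$.

Call a tour *legal* if the markers are in place and, for every class $C$, there is a bijection $\pi_C$ from tokens to packets such that each $(C,\rho,e)$ occupies the position of $\pi_C(e)$ in role $\rho$. Every family of bijections gives a legal tour.

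We select the legal tours in three steps.

1. Place the markers by Lemma 3(a).
2. By Lemma 3(b), give $(C,\rho,e)$ a potential equal to 0 on the positions of $C$ in role $\rho$, and equal to 1 on the rest of $T$. The sum confines every node to the positions of its class and role, with gap 1.
3. For each class $C$ and each role $\rho$ other than the master, add
$$\pm\sum_e w\big(\tau(C,\rho,e)-\tau(C,\text{master},e)\big).$$
Use the plus sign if the positions in role $\rho$ increase along $C$, and the minus sign otherwise.

In the third step, each sum depends only on a matching between the master positions of $C$ and its positions in role $\rho$. The masters lie to the left of all other roles. By (7), exchanging an inverted pair lowers the unsigned sum by at least $\eta$. So the order-preserving matching is its unique minimizer, and the order-reversing matching is its unique maximizer, in both cases with gap $\eta$. With our choice of sign, the best matching joins positions of the same packet.

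By Lemma 2, a single matrix $D$ selects the legal tours with some gap $\gamma$, where $\|D\|$ and $1/\gamma$ are at most $(n/\eta)^{O(1)}$.

Next we define a matrix $D^*$ that tests the colorings. For each unordered pair of linked packets, say $x\in C$ and $y\in C'$, choose a common station. Suppose it contains the $i$th seat of $x$ and the $i'$th seat of $y$. Consider every pair of tokens $e,e'$ that would give $x$ and $y$ colorings that disagree at a shared vertex. For $0\le j\le m$, put the entry $-(-1)^j\binom mj$ between the nodes

$$(C,\text{ tooth $j$ of comb $i$},\,e)\qquad\text{and}\qquad(C',\text{ probe }i',\,e').$$

All other entries are zero. Two classes contain at most one linked pair, so there are at most $W^2\le N^2$ such tests, and $\|D^*\|\le2^m$.

On a legal tour, each test contributes the value of $\Phi$ for a comb of $\pi_C(e)$ and a probe of $\pi_{C'}(e')$. If $\pi_C(e)=x$ and $\pi_{C'}(e')=y$, this value is at least $\kappa$. Otherwise, by (∗) and Lemma 12, its absolute value is at most $\kappa/(4N^2)$. Thus, on legal tours,

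$$F_{D^*}\le\kappa/4\ \text{ if all packet colorings agree},\qquad F_{D^*}\ge3\kappa/4\ \text{ otherwise}.$$

By Lemma 11, the first case occurs for some legal tour if and only if $G$ is 3-colorable.

Let $B=(2^mn^2+1)/\gamma$, and let $c_0$ be the common value of $F_{BD}$ on legal tours. Under $BD+D^*$, every illegal tour costs at least $c_0+1$. The optimum is therefore at most $c_0+\kappa/4$ if $G$ is 3-colorable, and at least $c_0+3\kappa/4$ if it is not.

Multiply this matrix by $\lceil4n^2/\eta\rceil$, which makes the separation at least $2n^2$. Rounding the entries to integers changes each tour's cost by at most $n^2/4$. Finally, add a constant to bring all entries into an interval $[\Lambda,2\Lambda]$ with $\Lambda\le(n/\eta)^{O(1)}$. The exponent does not depend on $C_1$, so we may take $C_1$ to exceed it.

The threshold $\theta$ is computed from $c_0$, which can be evaluated on any legal tour. Every step, including the linear systems of Lemma 3, takes polynomial time in rational arithmetic. □

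### 5.4. Consequences

**Corollary 13.** *Consider the independent law with a fixed rational $p\in(0,1)$, or the four-node law. Then 3-coloring of $N$-vertex graphs of maximum degree four reduces in polynomial time to the metric PTSP on $O(N/\log N)$ nodes. Under ETH, this PTSP cannot be solved in time $2^{o(n\log n)}$. For the four-node law, both statements hold with polynomially bounded integer distances.*

**Proof.** Take $n=4\ell$ in Theorem 9 and use Result 2. For the four-node law, $\eta=1/\binom n4$. □

**Corollary 14.** *Consider a sequence of exchangeable laws with rational probabilities computable in time polynomial in $n$. If $a=O(n/\log n)$, the PTSP can be solved in time $2^{O(n)}$. If $a\log n/n\to\infty$, then under ETH it cannot, even for metric distances.*

**Proof.** The first statement follows from the algorithm of Theorem 8. For the second, suppose that time $2^{cn}$ suffices. Fix $\varepsilon>0$ and take $n=\lceil\varepsilon N\rceil$. Theorem 9 applies for large $N$, so 3-colorability can be decided in time $2^{c\varepsilon N}$. For small $\varepsilon$ this contradicts Result 2. □

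The last result shows when the difficulty persists at inverse-polynomial accuracy.

**Corollary 15.** *Consider metric distances and the independent law, with rational $p=p(n)\in[1/n,1)$ computable in time polynomial in $n$.*

*(a) If $np=\Omega(\log^2n)$, then for every fixed $c>0$ a tour within a factor $1+n^{-c}$ of optimal can be found in time $2^{O(n)}$.*

*(b) If $np=o(\log^2n)$, then under ETH this is impossible for some fixed $c$.*

**Proof.** (a) Dropping the terms with $r>R$ from (2) lowers each tour's cost by at most $nq^Rd_{\max}$, where $d_{\max}$ is the largest distance. The triangle inequality gives $\mathrm{OPT}\ge2p^2d_{\max}\ge d_{\max}/n^2$. It therefore suffices to minimize (10) with

$$R=\lceil(c+3)\ln n/p\rceil=O(n/\log n).$$

(b) Take $n=\lceil\varepsilon N\rceil$ again. Then $p\ell=o(\log n)$, so $\eta\ge p^4q^\ell\ge n^{-5}$ for large $N$. Hence $\Lambda\le n^{6C_1}$.

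By (3), the two cases of Theorem 9 differ in expected length by at least $p^4\ge n^{-4}$. Every tour has length at most $2n\Lambda$. An approximation with $c=6C_1+6$ thus separates the two cases, and we conclude as in Corollary 14. □

## 6. Concluding remarks

The failure of the Held–Karp recursion does not come from a poor choice of states. Once each node may be absent independently, however rarely, every exact pure dynamic program for general metrics needs $(n!)^{1-o(1)}$ steps. Among exchangeable laws, single-exponential programs exist according to how many nodes can be absent at once, whatever the probabilities of those outcomes.

The results have three limits.

- For fixed $p$, the difficulty lies in very small differences between tours, as Corollary 15(a) shows.
- Section 4 does not cover methods that prune according to the data, such as branch-and-bound. For those, our lower bounds depend on ETH.
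- Our instances are general metrics. The suggestion in [1] that the limit $p\to0$ might be tractable arose from planar instances, and Corollary 13 does not decide that case.

It would also be interesting to know whether Corollary 13 holds for fixed $p$ with small integer distances, and whether every linear programming formulation of the PTSP has size $n^{\Omega(n)}$.
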